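# The Quarter Power Law,

Claude

*Autonomous unpublished manuscript*

# The Communication Cost of Solving SPD Systems on a Grid

**Abstract**

We study how many rounds of Neighbor-To-Neighbor (N2N) communication are needed to solve a symmetric positive definite (SPD) system on a grid of fixed dimension at least two. The grid has side $N$, and each of $p>1$ processors holds a block of side $m$. Each cut edge carries one bit per round, and the condition number is at most $\kappa$. Our bounds concern the worst matrix and the best algorithm. They are tight up to a factor $\kappa^{o(1)}\log N$ in the following ranges.

For $\kappa\le N^2$, one solve takes $\kappa^{1/4}+\sqrt\kappa/m$ rounds. For $r\le\sqrt\kappa$ right-hand sides and $m\ge\sqrt r\,\kappa^{1/4}$, the cost is $\sqrt r\,\kappa^{1/4}$. The lower bounds allow arbitrary messages and unlimited local computation, so they cover every preconditioner once its setup is counted.

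Overlapping Schwarz attains these costs. For two SPD subgraphs, we give coupled impedances with which the Virtual Transmission Method attains the exponent $1/4$ as well.

**Key words**: Distributed Algorithm, Sparse Linear System, Communication Complexity, Preconditioning, Performance Modeling

## 1. Introduction

To solve a sparse SPD system $Ax=b$ in parallel, one cuts its graph into blocks and exchanges data across the cuts. The basic question is how much data has to cross each cut edge.

Conjugate gradients and Chebyshev iteration send about $\sqrt\kappa$ numbers per edge. The Schur complement method needs no iteration, but it sends dense interface matrices. Schwarz methods lie between these two [2]. For the model Laplace problem, optimized transmission conditions give about $\kappa^{1/4}$ iterations [3].

The Virtual Transmission Method (VTM) of Wei and Yang [1] is an algebraic method of the last kind, closely related to that of Lions [4]. Their performance model places a grid with $n$ unknowns on a mesh of $p$ processors, and it leaves the iteration number $K(n,p)$ undetermined. In their experiments $K$ hardly depends on $n$. They also suggest that coupled impedances could reduce it. We ask how small $K$ can be made by any N2N algorithm.

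Earlier lower bounds restrict the algorithm or do not concern grids.

- The bounds of [5] apply to prescribed arithmetic schemes, such as Cholesky factorization.
- The $\sqrt\kappa$ bounds of [6, 7] count matrix-vector products.
- Arjevani and Shamir [8] prove a $\sqrt\kappa$ bound on rounds under a span assumption, and they ask for bounds without one.
- For unrestricted protocols and $d$ shared variables, the bounds of [9, 10, 11] have order $d\log(1/\varepsilon)$ for accuracy $\varepsilon$, or order $d^2$ for dense systems with no control of $\kappa$.

We prove that on a grid the exponent of $\kappa$ is $1/4$. For example, on a two-dimensional grid with $\kappa=n$ and any $p>1$, the best possible number of rounds is

$$(n^{1/4}+\sqrt p\,)\,n^{\pm o(1)} .$$

The upper bound is assembled from classical tools. The main contribution is the lower bound, which already holds for five-point matrices.

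Section 2 fixes the model. Sections 3 and 4 give the two ingredients of the lower bound, which is stated in Section 5. Section 6 gives the algorithms, Section 7 combines the bounds, and Section 8 concludes. The longer proofs are in the appendices.

## 2. N2N Model

Fix a dimension $\delta\ge2$. Positive constants $c,C$ depend at most on $\delta$. The grid $\{1,\dots,N\}^\delta$ has $n=N^\delta$ vertices. It is cut into $p=(N/m)^\delta>1$ cubes of side $m$, one per processor.

A *grid matrix* is a real symmetric matrix whose off-diagonal entries vanish except on grid edges. We assume

(2.1) $$\kappa^{-1}I\preceq A\preceq I .$$

Each processor knows its own rows of $A$ and its own entries of $r$ unit right-hand sides. In one *round* it sends $m^{\delta-1}$ bits to each adjacent processor, which is one bit per cut edge. The messages may be arbitrary measurable functions of what the sender knows. Local computation and shared randomness are free. At the end each processor outputs its own entries of the approximate solutions.

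**Definition 2.1**: $K(\kappa,r)$ is the least number of rounds of an algorithm that achieves

(2.2) $$\|\hat x-A^{-1}b\|_A\le\tfrac12\|A^{-1}b\|_A$$

with probability at least $2/3$ for each right-hand side $b$, on every such input.

**Example 2.1**: A VTM iteration sends a potential and a current along each line. With $w$-bit words it takes $O(w)$ rounds. Messages used to agree on the impedances are also counted.

## 3. Crossbar Graph

This section stores a dense matrix in a five-point grid matrix. The layout is that of a systolic array [12], written as an energy.

A *cell* is a $3\times3$ piece of the grid. Its *terminals* $x_W,x_E,x_S,x_N$ are the midpoints of its sides. Any nonnegative quadratic form $f$ in the terminals can be realized on a cell in two steps.

**Step 1.** Let $2\alpha$ and $2\beta$ be the coefficients of $x_Wx_E$ and $x_Sx_N$ in $f$. Add $(z+x_W-\alpha x_E+x_S-\beta x_N)^2$, where $z$ is the center.

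**Step 2.** For each corner $z'$, let $x,x'$ be the adjacent terminals and let $2\gamma$ be the present coefficient of $xx'$. Add $(z'+x-\gamma x')^2$.

The sum couples only grid neighbors. Minimizing it over the five extra vertices gives back $f$.

Let $M$ be a real $2q\times q$ matrix with $\|M\|\le2$. Arrange cells in $2q$ columns $i$ and $q$ rows $j$. In cell $(i,j)$ realize

$$(x_E-x_W)^2+(x_N-x_S-M_{ij}x_W)^2 .$$

Add the squared difference of every pair of facing terminals. Also add $x_S^2$ along the bottom and $x_N^2$ along the top. Call the total $\mathcal E(x)$.

The left half of this *crossbar* depends only on the first $q$ rows of $M$, and the right half only on the last $q$. Its *ports* are the terminals $x_W$ of column $q+1$.

**Theorem 3.1** (Crossbar): Let $0<\mu\le1$, and define

$$y^TSy=q\min\{\mathcal E(x)+\mu|x|^2/q^2:\ x=y\text{ on the ports}\}.$$

Then $c(M^TM+\mu I)\preceq S\preceq C(M^TM+\mu I)$.

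The proof is in Appendix 1. The embedding multiplies the condition number by about $q^2$. A dense problem of size $q$ and condition number $q^2$ therefore needs $\kappa\approx q^4$. This is the source of the exponent $1/4$.

## 4. Coarse Spaces

The second ingredient says that two parties cannot cheaply find a subspace that captures the slow modes of a random coupling.

A matrix is *standard* if its entries are independent complex Gaussians with mean $0$ and variance $1$. For an integer $d$, put

(4.1) $$T=\left\lceil\exp\left(\sqrt{\log d}\,\log\log d\right)\right\rceil,\qquad D=T^4d .$$

Thus $T=d^{o(1)}$, and $T$ eventually exceeds every fixed power of $\log d$. We write $P_U$ for the orthogonal projector on $U$, and $I(\cdot\,;\cdot)$ for mutual information.

**Theorem 4.1** (Coarse Space): Let $d$ be sufficiently large, and let $X,Y$ be independent standard $D\times d$ matrices. Let $\Pi$ be a random variable given which $X$ and $Y$ are independent, with $I(X,Y;\Pi)\le d^2/T$. If a subspace $U_0\subset\mathbb C^d$ is determined by $\Pi$ and $\dim U_0\le d/4$, then

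(4.2) $$\sqrt D\,\|P_{U_0^\perp}(X^*Y)^{-1}\|\le\sqrt{d/T}$$

fails with probability greater than $T^{-1/2}$.

The proof is in Appendices 2 and 3. It borrows two ideas. The first is that the unexplored part of a random matrix still has small singular values, as in the query bound of [6]. The second is the restoration of density by revealing structured parts of the input, as in lifting theorems [13]. The work here is to make the first idea survive arbitrary messages.

## 5. Lower Bounds

**Theorem 5.1** (Bandwidth): Let $1\le r\le\sqrt\kappa$ and $R=\min\{\sqrt r\,\kappa^{1/4},N\}$. If $R$ is sufficiently large, then

$$K(\kappa,r)\ge R\exp\left(-C\sqrt{\log R}\,\log\log R\right).$$

**Theorem 5.2** (Distance): $K(\kappa,1)\ge\min\{\sqrt\kappa/5,\,N\}/m-2$.

Both are proved in Appendix 4. The second is the familiar limit on how fast information crosses a mesh; see [14] for a recent discussion.

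## 6. Preconditioning

### 6.1. Overlap

**Theorem 6.1**: For every integer $1\le t\le m$ there is an N2N algorithm with a setup of $Ct\log(n\kappa)$ rounds, which then achieves (2.2) in $C(1+\sqrt\kappa/t)\log(n\kappa)$ rounds per right-hand side.

The algorithm is additive Schwarz with overlap $t$ and Chebyshev acceleration, run on interface data only. It needs only a grid matrix satisfying (2.1).

### 6.2. Coupled Impedances

The same iteration number can be reached within VTM. Split the grid along one coordinate hyperplane of vertices into two subgraphs, as in [1]. Assume that their grid matrices $\tilde A_1,\tilde A_2$ both satisfy (2.1).

Let $S_j^{(t)}$ be the Schur complement of $\tilde A_j$ on its ports, after grounding all vertices at distance at least $t$ from the boundary. Both sides can compute these matrices after exchanging $t$ layers of coefficients. Put $\theta=(2+2\delta\kappa/t^2)^{-1/2}$.

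**Theorem 6.2**: Subtract $\theta^2(S_1^{(t)}-S_2^{(t)})$ from the port block of $\tilde A_1$ and add it to that of $\tilde A_2$. Use the impedance matrix

$$Z=\theta^{-1}\left(S_1^{(t)}+S_2^{(t)}\right)^{-1}$$

at both ends. In exact arithmetic, VTM then converges with factor at most $(1-\theta)/(1+\theta)$.

The transfer may add edges along the boundary, but it leaves the assembled system unchanged. With $t\approx\kappa^{1/4}$, setup takes $O(\kappa^{1/4})$ numbers per line, and so does each halving of the error bound. Both theorems are proved in Appendix 5.

## 7. Performance Modeling

Write $\approx$ for equality up to a factor $\kappa^{o(1)}\log n$.

**Theorem 7.1** (Quarter Power Law): Let $\kappa$ be sufficiently large.

(1) If $\kappa\le N^2$, then $K(\kappa,1)\approx\kappa^{1/4}+\sqrt\kappa/m$.

(2) If $r\le\sqrt\kappa$ and $\sqrt r\,\kappa^{1/4}\le m$, then $K(\kappa,r)\approx\sqrt r\,\kappa^{1/4}$.

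(3) Let $\kappa\le N^2$. If a solver uses $K_0$ rounds of setup and then $K_1\ge1$ rounds per right-hand side, then

$$(K_0+K_1)K_1\ge\kappa^{1/2-o(1)} .$$

Proof: For (1), use Theorems 5.1 and 5.2, and Theorem 6.1 with $t=\min\{m,\lceil\kappa^{1/4}\rceil\}$. For (2), use Theorem 5.1, and Theorem 6.1 with $t=\lceil\sqrt r\,\kappa^{1/4}\rceil$.

For (3), take $r=\max\{1,\lceil K_0/K_1\rceil\}$. If $r>\sqrt\kappa$, then $K_0+K_1>\sqrt\kappa$. Otherwise Theorem 5.1 gives

$$2(K_0+K_1)\ge K(\kappa,r)\ge\sqrt r\,\kappa^{1/4-o(1)} .$$

Square this and use $r\ge(K_0+K_1)/(2K_1)$. ∎

Part (3) limits what preconditioning can achieve. Theorem 6.1 attains this limit, up to $\kappa^{o(1)}\log^2n$, for all $\kappa^{1/4}\le t\le\min\{m,\sqrt\kappa\}$.

**Example 7.1**: In the model of [1] we have $\delta=2$ and $m=\sqrt{n/p}$. Take $\kappa=n$, the usual order for second-order elliptic problems. Then $K\approx n^{1/4}+\sqrt p$. With words of $O(\log n)$ bits and setup counted, no impedance, overlap or coarse space makes the cost per line independent of $n$ on all such grid matrices.

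## 8. Conclusion

In the ranges of Theorem 7.1, the worst-case N2N cost of a grid system is determined up to a factor $\kappa^{o(1)}\log n$, and one-level Schwarz attains it.

There are three limits. The lower bound is asymptotic and gives no useful constant at practical sizes. The hard matrices have off-diagonal entries of both signs, so the bandwidth bound says nothing about resistor networks, and it does not contradict the experiments of [1]. For one right-hand side, our bounds need not match when $\kappa>\max\{N^2,m^4\}$.

## Appendix 1. Proof of the crossbar theorem.

For the upper bound, set the horizontal terminals of row $j$ to $y_j$. In cell $(i,j)$ set

$$x_N=\sum_{l\le j}M_{il}y_l-\frac jq(My)_i ,$$

and give $x_S$ the same expression with $j-1$ in place of $j$. Give the extra vertices their minimizing values. Then $\mathcal E=|My|^2/q$ and $|x|^2\le Cq|y|^2$.

For the lower bound, let $w_i\in\mathbb R^q$ list the values $x_W$ in column $i$, so that $w_{q+1}=y$. We have $\sum_i|w_{i+1}-w_i|^2\le2\mathcal E$, and hence $\sum_i|w_{i+1}-w_i|\le2\sqrt{q\mathcal E}$. Telescoping up each column gives

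$$\sum_i(Mw_i)_i^2\le(2q+1)\mathcal E .$$

The vector with entries $(M(w_i-y))_i$ is a signed sum of coordinate projections of the vectors $M(w_{l+1}-w_l)$. Its norm is therefore at most $4\sqrt{q\mathcal E}$. Thus $|My|^2\le Cq\mathcal E$.

Finally, $|y|^2\le2|w_i|^2+8q\mathcal E$ for every $i$. Averaging over $i$ gives $\mu|y|^2\le\mu|x|^2/q+8q\mathcal E$. ∎

## Appendix 2. A test function for small singular values.

We use three known facts. Here $G$ is standard of size $\nu\times\nu$, and $L_l$ is the Laguerre polynomial.

**(F1)** The singular values of a standard $a\times b$ matrix, $a\ge b$, lie within $C\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-cu^2}$.

**(F2)** The eigenvalues of $G^*G$ form a determinantal process with a projection kernel and density $\sum_{l<\nu}L_l(x)^2e^{-x}$. The smallest is exponential with mean $1/\nu$ [15, 16].

**(F3)** If $M^*M$ has distinct eigenvalues $\mu_i$, the unordered eigenvalues of $(M+G)^*(M+G)$ have density

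$$\frac{\mathcal V(x)}{\nu!\,\mathcal V(\mu)}\det[k(\mu_i,x_j)],\qquad k(\mu,x)=e^{-\mu-x}I_0(2\sqrt{\mu x})=e^{-x}\sum_lL_l(x)\frac{(-\mu)^l}{l!},$$

where $\mathcal V$ is the Vandermonde determinant [17].

*Chaos $j$* means the span of the Hermite polynomials of total degree $j$ in the real coordinates.

**Lemma A2.1**: Let $d$ be large and $\ell=\lceil dT^{-1/20}\rceil$. There are an entire function $g$ and a polynomial $g_0$ of degree at most $d/4$ with the following properties, for all $d/2\le\nu\le d$.

(a) For $x\ge0$ we have $0\le g(x)\le8\exp(-\frac12\ell\sqrt{x/d})$.

(b) The maximum of $|g-g_0|$ on $[0,16\|G\|^2]$ has $L^2$ norm at most $2^{-d}$.

(c) The expected number of eigenvalues $x_i$ of $G^*G$ below $x$ is at most $C\sqrt{\nu x}$. The sum $\sum_i\exp(-\frac18\ell\sqrt{x_i/d})$ has $L^2$ norm at most $CT^{1/20}$.

(d) We have $\varphi(W):=\operatorname{tr}g_0(W^*W)=\sum_{j\le d/4}F_j(W,W^*)$, with $F_j$ in chaos $2j$ and $F_0\ge1/6$. For $j\ge1$ and all complex $\nu\times\nu$ matrices $W,W'$,

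$$|F_j(W,W')|\le T^{1/20}(C\log d)^{2j}\left(1+\frac{\|W\|+\|W'\|}{\sqrt d}\right)^{2j}.$$

Proof:

**Step 1. The function.** Put $\sigma=\sqrt{x/d}$, and use Ingham's classical product of sinc functions:

$$g(x)=e^{-\ell\sigma^2}\prod_{i=1}^{\ell}\left(\frac{\sin(\ell\sigma/i)}{\ell\sigma/i}\right)^2 .$$

We have $|\sin z/z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$. At least $\ell\min\{1,|\sigma|/e\}-1$ indices satisfy $\ell|\sigma|/i\ge e$. Hence

$$\log|g|\le2+4\ell\log d\,|\operatorname{Im}\sigma|-2\ell\min\{1,|\sigma|/e\}-\ell\operatorname{Re}\sigma^2 .$$

With $\alpha=1/(10\log d)$, this gives

(A2.1) $$|g(x)|\le8e^{-\ell|\sigma|/2}\quad\text{for }|\arg x|\le\alpha .$$

This proves (a).

Write $g=\sum_i\gamma_i(x/d)^i$, and let $g_0$ consist of the terms with $i\le d/4$. For $i>d/4$, Cauchy's estimate on $|\sigma|^2=(i/d)\log d$ gives $|\gamma_i|\le(ed/(i\log d))^i$. By (F1), $(1+\|G\|/\sqrt d)^{2i}$ has $L^2$ norm at most $(Ci/d)^i$. Summing over $i$ proves (b).

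Since $g\ge1/2$ on $[0,1/d]$, (F2) and (b) give $F_0=\mathbb E\varphi(G)\ge1/6$.

**Step 2. An exact expansion.** Let $u$ be a bounded function or a polynomial, and put $u_{l',l}=\int_0^\infty uL_{l'}L_le^{-x}dx$. By (F3),

$$\mathbb E\operatorname{tr}u\big((M+G)^*(M+G)\big)=\frac1{\mathcal V(\mu)}\int\mathcal V(x)\sum_iu(x_i)\prod_ik(\mu_i,x_i)\,dx .$$

Write $\mathcal V(x)=\det[(-1)^ll!\,L_l(x_i)]_{l<\nu}$. Multiplying by $\sum_iu(x_i)$ amounts to multiplying one row by $u$ and summing over the rows.

Integration turns an untouched row into $\mu_i^l$. It turns the modified row into $\sum_{l'}(-1)^{l'-l}(l!/l'!)u_{l',l}\mu_i^{l'}$. Only $l'=l$ and $l'\ge\nu$ contribute to the determinant. So the part of degree $j$ in $\mu$, for $1\le j\le d/4$, is

(A2.2) $$f_j[u]=(-1)^j\sum_{b=0}^{j-1}(-1)^b\frac{l!}{(l+j)!}\,u_{l+j,l}\,s_{(j-b,1^b)}(\mu),\qquad l=\nu-1-b .$$

Here $s_{(j-b,1^b)}$ is a hook Schur polynomial. We extend $f_j[u]$ to a polynomial in $(M,M')$ by letting $\mu$ be the spectrum of $M'M$. In Steps 3 and 4 we bound it on the ball $\|M\|,\|M'\|\le\sqrt d$.

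**Step 3. Exponentials.** Let $u=e^{-sx}$ with $\chi=\operatorname{Re}s/|s|>0$. The Laguerre generating function gives

$$\sum_{l',l}u_{l',l}v^{l'}w^l=\frac1{1-vw+s(1-v)(1-w)} .$$

Put $\omega_\pm=(s+e^{\pm i\vartheta})/(1+s)$, and let $\langle\cdot\rangle$ be the average over $\vartheta\in[0,2\pi]$. The array $\langle\omega_+^{l'}\omega_-^l\rangle/(1+s)$ has the same generating function. Therefore

(A2.3) $$u_{l+j,l}=\frac{\langle\omega_+^j\lambda^l\rangle}{1+s},\qquad\lambda=\omega_+\omega_-=\cos^2\frac\vartheta2+\left(\frac{s-1}{s+1}\right)^2\sin^2\frac\vartheta2 .$$

Note that $|\omega_+|\le2$ and

(A2.4) $$1-|\lambda|\ge\frac{4\operatorname{Re}s}{|1+s|^2}\sin^2\frac\vartheta2=\chi|1-\lambda| .$$

For real $s$ this gives $u_{l,l}\le C/\sqrt{(l+1)s}$. Taking $s=1/x$ and summing over $l<\nu$ proves the first part of (c). The second part follows by integration, because the process in (F2) satisfies $\operatorname{Var}\sum_ih(x_i)\le\mathbb E\sum_ih(x_i)^2$ for $h\ge0$.

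Insert (A2.3) and the beta integral for $l!/(l+j)!$ into (A2.2). With $y=\tau\lambda$,

$$f_j[u]=\frac{(-1)^j}{1+s}\left\langle\omega_+^j\int_0^1\frac{(1-\tau)^{j-1}}{(j-1)!}\,y^{\nu-j}\Sigma_j(y)\,d\tau\right\rangle .$$

Here, by Pieri's rule,

$$\Sigma_j(y):=\sum_{b<j}(-1)^by^{j-1-b}s_{(j-b,1^b)}(\mu)=\frac1{y-1}[w^j]\prod_i\left(1+\frac{(y-1)\mu_iw}{1-y\mu_iw}\right).$$

By (A2.4) we have $\chi|1-y|\le1-|y|$. Subtract $1$ from the product and apply Cauchy's estimate on $|w|=\chi/(8d)$. Since $|\mu_i|\le d$, we get

$$|\Sigma_j(y)|\le d\,(8d/\chi)^je^{\nu(1-|y|)/4}.$$

Also $|y|^{\nu-j}\le e^{-\nu(1-|y|)/2}$ and $2(1-|y|)\ge(1-\tau)+(1-|\lambda|)$. Integrating first in $\tau$ and then in $\vartheta$ gives

(A2.5) $$|f_j[e^{-sx}]|\le\frac{d\,(C/\chi)^j}{|1+s|}\left\langle e^{-d(1-|\lambda|)/16}\right\rangle\le(C'/\chi)^j\sqrt{d/\operatorname{Re}s}.$$

**Step 4. Superposition.** Express $g(x)$, for $x>0$, by Cauchy's formula on the rays $\arg\zeta=\pm\alpha$. On these rays use

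$$(x-\zeta)^{-1}=\int e^{-s(x-\zeta)}ds,$$

with $s$ running along $\arg s=\pm(\pi/2-\alpha/2)$. This writes $g(x)=\int e^{-sx}d\eta(s)$ for a complex measure $\eta$. On its support $\chi=\sin(\alpha/2)$, and $|e^{s\zeta}|=e^{-\chi|s||\zeta|}$. By (A2.1),

$$\int(\operatorname{Re}s)^{-1/2}d|\eta|\le\frac C\alpha\int|g(\zeta)|\,|\zeta|^{-1/2}\,|d\zeta|\le\frac{C\sqrt d}{\alpha\ell}.$$

Now (A2.5) gives $|f_j[g]|\le T^{1/20}(C\log d)^{j+1}$ on the ball.

The tail estimate of Step 1 bounds $\mathbb E\operatorname{tr}(g-g_0)((M'+G^*)(M+G))$ by $d2^{-d}$ on the ball. By Cauchy's estimate, $f_j[g_0]$ therefore satisfies the same bound as $f_j[g]$.

Inverting Gaussian smoothing gives

$$F_j(W,W')=\mathbb E f_j[g_0](W+iG,\,W'+iG^*).$$

Part (d) follows from homogeneity and from $\mathbb E(\|G\|/\sqrt d)^{2j}\le C^j$ for $j\le d$. ∎

## Appendix 3. Proof of the coarse space theorem.

We use two further facts.

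**(F4)** A complex random vector can be coupled to a standard one so that their mean squared distance is at most its relative entropy with respect to the standard law [18].

**(F5)** Let $F$ lie in chaos $j$ of a real Gaussian vector $\xi$ with identity covariance. Then $\mathbb E\|\nabla^iF\|_{HS}^2\le j^i\|F\|_2^2$. If $\xi'$ is a jointly Gaussian copy whose cross-covariance with $\xi$ has norm at most $\rho$, then $|\mathbb EF(\xi)F(\xi')|\le\rho^j\|F\|_2^2$ [19].

Suppose that (4.2) fails with probability at most $T^{-1/2}$. We derive a contradiction.

**Step 1. A potential.** Write $X=T^{-1/2}\sum_{a=1}^TX_a$ with independent standard $X_a$. Sample this decomposition given $X$, independently of $(Y,\Pi)$.

Starting from $\Pi$, we reveal more data. The record of all revealed data is the *history*. Each item depends only on the earlier history and on one of the two sides, $(X_a)$ or $Y$. The sides therefore stay independent given the history.

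Let $\operatorname{Ent}$ denote conditional relative entropy with respect to the standard law, given the history. Define

$$\Phi=\frac1T\sum_a\operatorname{Ent}(X_{\ge a}\mid X_{<a})+\operatorname{Ent}(Y)\ge0 .$$

Initially $\mathbb E\Phi\le d^2/T$. The chain rule gives two rules.

- A discrete message raises $\mathbb E\Phi$ by at most its entropy.
- Suppose that known rows or columns of $Y$, or of all the $X_a$, are revealed and deleted. Then each term of $\Phi$ drops in expectation by the relative entropy of its deleted part.

**Step 2. Elimination.** To *eliminate* a known subspace $U$ on the $Y$ side, reveal $Y|_U$ and put $\mathcal R=YU$. Reveal $P_{\mathcal R}Y$ and all $P_{\mathcal R}X_a$, and put $U'=X^*\mathcal R$. Reveal all $X_a|_{U'}$. Continue with

$$P_{\mathcal R^\perp}Y|_{U^\perp}\quad\text{and}\quad P_{\mathcal R^\perp}X_a|_{U'^\perp}.$$

Elimination on the $X$ side is symmetric.

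The matrix $V=X^*Y$ is almost surely invertible, and it maps $U$ onto $U'$. Since $P_{U'^\perp}X^*P_{\mathcal R}=0$, the new $V$ is $P_{U'^\perp}V|_{U^\perp}$. Its inverse is $P_{U^\perp}V^{-1}|_{U'^\perp}$. Thus every elimination replaces both $V$ and $V^{-1}$ by compressions.

The singular values of the new $Y$ lie between the extreme ones of the old $Y$. Indeed, the new $Y$ is a quotient map after an elimination on the $Y$ side, and a restriction after one on the $X$ side.

We first eliminate $U_0$ on the $Y$ side. From now on $X_a$, $X$ and $Y$ denote the current matrices, and $\nu$ is their number of columns.

**Step 3. Cleaning.** Put $\Delta=C_0d\log d$ and $p_0=D^{-d}$. Fix a $1/d$-net of the unit sphere of $\mathbb C^\nu$ with at most $(3d)^{2d}$ points. A *net subspace* is a span of net points. Call the history *clean* if the following hold.

(i) For each $a$, outside an event of probability at most $p_0$ for $X_{<a}$, the law of $X_a|_U$ given $X_{<a}$ has relative entropy at most $T\Delta\dim U$ for all net subspaces $U$.

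(ii) For each subspace $E$ of dimension at most $d$, $\ \mathbb P(\|P_EY\|^2>\Delta)\le p_0$.

If (i) fails for some $a$, announce a violating $U$, chosen as a function of $X_{<a}$. Announce $U=0$ when there is none. Eliminating $U$ on the $X$ side lowers $\mathbb E\Phi$ by at least $\Delta\,\mathbb E\dim U$.

If (ii) fails for some $E$, then on the bad event announce the span $U$ of a net point $v$ with $|P_EYv|^2\ge\Delta/2$. Otherwise announce $U=0$. The set $\{|P_Ey|^2\ge\Delta/2\}$ has standard measure at most $2^de^{-\Delta/4}$. So eliminating $U$ on the $Y$ side lowers $\mathbb E\Phi$ by at least $(\Delta/5)\,\mathbb E\dim U$. A countable dense family of subspaces $E$ suffices in (ii), so these choices are measurable.

In both cases $\mathbb P(U\ne0)>p_0$, so the announcement has entropy at most $Cd\log d\cdot\mathbb E\dim U$. For large $C_0$ the net expected drop of $\Phi$ is at least $d\,\mathbb E\dim U\ge dp_0$.

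Hence a clean history is reached almost surely, and the expected dimension removed by cleaning is at most $d/T$. In particular $\nu\ge d/2$ at the end, except with probability $4/T$.

**Step 4. Coupling.** We construct a matrix $G$ that is standard given the final history, such that $(X,G)$ is conditionally independent of $Y$ and

(A3.1) $$\mathbb P\left(\|X-G\|>T^{-1/3}\sqrt D\right)\le T^{-1/5}.$$

We couple $X_a$ to a standard $G_a$ for $a=1,\dots,T$ in turn. Put $H_a=X_a-G_a$. Let $J_a$ be the spectral projector of $H_a^*H_a$ for eigenvalues above $T^2\Delta$. Put

$$\Sigma_a=\sum_{b\le a}J_b,\qquad\Lambda=e^{\Sigma_{a-1}}/\operatorname{tr}e^{\Sigma_{a-1}} .$$

Let $v_1,\dots,v_\nu$ be eigenvectors of $\Lambda$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_\nu$, and put $\lambda_{\nu+1}=0$. Round these vectors to the net, and let $U_j$ be the span of the first $j$ rounded vectors. Choose an orthonormal basis adapted to $U_1\subset U_2\subset\cdots$.

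Couple the columns of $X_a$ in this basis one at a time, applying (F4) conditionally on everything constructed earlier. Then $G_a$ is standard and independent of the past. If the past lies outside the exceptional event of (i), the chain rule gives, conditionally on it,

$$\mathbb E\|H_aP_{U_j}\|_{HS}^2\le T\Delta j\quad\text{for all }j .$$

Rounding changes $[v_1,\dots,v_j]$ by at most $d^{-1/2}$ in norm. Hence

$$\|H_a[v_1,\dots,v_j]\|_{HS}\le2\|H_aP_{U_j}\|_{HS}+d^{-1/2}\|H_a\|_{HS},$$

and the left side has mean square at most $10T\Delta j$. Since $\sum_jj(\lambda_j-\lambda_{j+1})=1$, we get $\mathbb E\operatorname{tr}\Lambda H_a^*H_a\le10T\Delta$. Including the exceptional event,

$$\mathbb E\operatorname{tr}\Lambda J_a\le10/T+p_0 .$$

As in [20], the Golden–Thompson inequality gives

$$\log\operatorname{tr}e^{\Sigma_a}\le\log\operatorname{tr}e^{\Sigma_{a-1}}+2\operatorname{tr}\Lambda J_a .$$

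So $\mathbb E\|\Sigma_T\|\le2\log d$. Put $G=T^{-1/2}\sum_aG_a$. Splitting each $H_a$ as $H_a(I-J_a)+H_aJ_a$ gives

$$\|X-G\|\le T^{3/2}\sqrt\Delta+T^{-1/2}\,\|[H_1,\dots,H_T]\|\,\|\Sigma_T\|^{1/2}.$$

The matrix $[X_1,\dots,X_T]$ is a compression of the original one. So (F1) gives $\|[H_1,\dots,H_T]\|\le4\sqrt D$, except with probability $e^{-d}$. Markov's inequality gives $\|\Sigma_T\|\le T^{1/4}$, except with probability $2T^{-1/4}\log d$. This proves (A3.1).

Put $H=X-G$ when its norm is at most $T^{-1/3}\sqrt D$, and $H=0$ otherwise. Put

$$Q=Y(Y^*Y)^{-1/2},\qquad W^\circ=(G+H)^*Q .$$

**Step 5. The test function has large mean.** Let $\mathcal G$ be the event that the original $Y$ has all singular values in $[\sqrt D/2,2\sqrt D]$. Call a final history *regular* if $\nu\ge d/2$ and $\mathcal G$ has conditional probability at least $1/2$. Regular histories have probability at least $1/2$. In this step we condition on one of them and on $\mathcal G$.

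By (ii), each fixed $E$ of dimension at most $d$ satisfies $\|P_EQ\|\le2\sqrt{\Delta/D}$, except with probability $2p_0$. Take $E$ to be the range of $H$, or the range of an independent copy $Q'$ of $Q$. Each of the bounds

(A3.2) $$\|H^*Q\|\le T^{-1/4}\sqrt d,\qquad\|Q'^*Q\|\le T^{-3/2}$$

then fails with probability at most $2p_0$.

Fix $1\le j\le d/4$. Define

$$\bar F(X)=\mathbb E_QF_j(X^*Q,Q^*X),\qquad\mathbb E\bar F(G+zH)=\sum_ic_iz^i .$$

Since $Q$ is an isometry, $\bar F$ lies in chaos $2j$. So $c_0=0$. Put $a_j=T^{1/20}(C\log d)^{2j}$, with $C$ large. We bound $c_i$ in two ways.

First, $G^*Q$ and $G^*Q'$ are standard, and their cross-covariance has norm $\|Q'^*Q\|$. By (F5), (A3.2) and Lemma A2.1(d),

$$\|\bar F\|_2^2\le(T^{-3j}+2p_0)\,a_j^2\le2T^{-3j}a_j^2 .$$

Since $\|H\|_{HS}\le\sqrt{dD}$, the derivative bound in (F5) gives

(A3.3) $$|c_i|\le(2\sqrt{jdD})^i\|\bar F\|_2\le2d^{2i}T^{-3j/2}a_j .$$

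This holds however $H$ depends on $G$.

Second, for complex $z$ we have

$$\sum_ic_iz^i=\mathbb EF_j(G^*Q+zH^*Q,\ Q^*G+zQ^*H).$$

On the circle $|z|=T^{1/4}$ this is at most $a_j$ in modulus, by Lemma A2.1(d) and (A3.2). The exceptional event is harmless, because $\|H^*Q\|\le\sqrt D$ always holds and $p_0T^{9j/2}\le1$. Cauchy's estimate gives

(A3.4) $$|c_i|\le T^{-i/4}a_j .$$

Let $i_0=\lceil j\log T/(2\log d)\rceil$. Use (A3.3) for $i<i_0$ and (A3.4) for $i\ge i_0$. Then

$$\sum_i|c_i|\le4a_j\left(T^{-j/2}+T^{-i_0/4}\right)\le2^{-j}\,T^{1/20-1/8}.$$

The last inequality holds because $i_0\ge1$ and $T^{-i_0/8}\le\exp(-j(\log\log d)^2/16)$.

Summing over $j$ and using $F_0\ge1/6$, the conditional mean of $\varphi(W^\circ)$ is at least $1/7$. Removing the conditioning,

(A3.5) $$\mathbb E\left[\,|\varphi(W^\circ)|\,;\ \text{regular history},\ \mathcal G\right]\ge1/28 .$$

**Step 6. The test function has small mean.** On the event in (A3.1) we have $W^\circ=G^*Q$. The matrix $G^*Q$ is standard given the history and $Y$. By Lemma A2.1(a)–(c) and Cauchy–Schwarz, this event contributes at most $CT^{1/20-1/10}$ to (A3.5).

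Otherwise $W^\circ=V(Y^*Y)^{-1/2}$. Let $W$ be the same expression for the original matrices. It is a standard $d\times d$ matrix. By Step 2, on $\mathcal G$ we have $\|W^\circ\|\le4\|W\|$. Also, the $i$-th smallest singular value of $W^\circ$ is at least a quarter of that of $W$.

By Lemma A2.1(b) we may replace $g_0$ by $g$, at a cost of $d2^{-d}$. By (a), (c) and Cauchy–Schwarz, the failure of (4.2) then contributes at most $CT^{1/20-1/4}$.

When (4.2) holds, the current $V^{-1}$ is a compression of the matrix bounded there. So all singular values of $W^\circ$ are at least $\frac12\sqrt{T/d}$. By (a), this case contributes at most $8d\exp(-T^{9/20}/4)$.

The total tends to zero, which contradicts (A3.5). ∎

## Appendix 4. Proof of the lower bounds.

**Proof of Theorem 5.1.** Let $d$ be the largest integer with $dT^{16}\le R$, where $T$ is given by (4.1). Then $d\ge R/T^{17}$. It suffices to rule out an algorithm with $K\le d/T^{10}$ rounds. Put

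$$k=\max\{T^2,\lceil T^8d^2/\sqrt\kappa\,\rceil\},\qquad\mu=\frac{k^2}{T^6d^2},\qquad q=2D .$$

From $R\le\sqrt\kappa$ and $R^2\le r\sqrt\kappa$ we get

(A4.1) $$k\le d/T^7,\qquad k/r\le T^2+2,\qquad d^{-3}\le\mu\le1,\qquad q^2/\mu\le4\kappa/T^2 .$$

**Step 1. The instance.** Cut the processor mesh by a coordinate hyperplane that leaves at least $N/3$ layers of vertices on each side. One party simulates each side. A run of the algorithm then costs $2KN^{\delta-1}$ bits between the parties.

In each two-dimensional slice transverse to the cut, stack $\lfloor N/(3q)\rfloor$ crossbars centered on the cut. This gives at least $N^{\delta-1}/(12D)$ disjoint copies.

For each copy, independently, the left party draws a standard $D\times d$ matrix $X$, and the right party draws $Y$. Put $Q=Y(Y^*Y)^{-1/2}$, and identify $\mathbb C^D$ with $\mathbb R^q$. The first $q$ rows of $M$ are $X^*/(2\sqrt D)$ padded with zeros, or are all zero if $\|X\|>2\sqrt D$. The last $q$ rows are $I-QQ^*$.

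Let $A$ be the matrix of $(\mathcal E+\mu|x|^2/q^2)/C$ on the crossbars, and the identity elsewhere. By (A4.1) it satisfies (2.1). Let $B=M^TM+\mu I$, taken block diagonally over the copies.

**Step 2. Solving with $B$.** Let $f$ be a unit vector known to both parties. They keep a common iterate $y$, starting at $0$, and exchange their parts of the residual $\rho=f-By$.

They run the grid algorithm with $\rho/|\rho|$ placed on the ports. After rescaling, its port values $\hat y$ satisfy

$$\|\hat y-S^{-1}\rho\|_S\le\tfrac12\|S^{-1}\rho\|_S$$

with probability at least $2/3$. In that case $\rho^T\hat y\ge\frac12\|\rho\|_{S^{-1}}^2$ and $\|\hat y\|_S\le\frac32\|\rho\|_{S^{-1}}$. By Theorem 3.1, a step $y\to y+c\hat y$ then reduces $\|y-B^{-1}f\|_B^2$ by a fixed factor.

The right party sends $\hat y$, replaced by $0$ if its norm exceeds $d^{10}$. The parties evaluate $y^TBy-2f^Ty$ and accept the step only if this value drops. After $O(\log d)$ steps the root mean square error is at most $d^{-50}$.

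All transmitted vectors have norm $d^{O(1)}$. Rounding to a net gives Euclidean error $d^{-C}$, for any fixed $C$, with $O(\log d)$ bits per coordinate. Such errors do not affect the conclusion. Apart from the runs of the algorithm, one solve costs $O(D\log^2d)$ bits per copy. Up to $r$ solves can share the same runs.

**Step 3. Finding a coarse space.** We use randomized subspace iteration [21]. In each copy let $\Gamma=\mu Q^*B^{-1}Q$, so that $0\preceq\Gamma\preceq I$. Let $\Omega$ be a public standard $d\times k$ matrix, and put $s=\lceil10\log_2d\rceil$.

The parties compute $\Gamma^s\Omega$ in all copies with $ks$ solves. The right party then publishes a rounding of

$$\sqrt D\,(Y^*Y)^{-1/2}\,\Gamma^s\Omega ,$$

with $0$ for any copy where $Y$ has a singular value below $\sqrt D/2$. Let $U_0$ be the column span of the published matrix. Apart from these replacements, the mean square error averaged over the copies is at most $d^{-90}$. So in at least three quarters of the copies, the error is at most $d^{-10}$ with probability at least $1-1/d$.

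Consider such a copy, and put $W=X^*Q$. The form of $(Q^*B^{-1}Q)^{-1}$ at $z$ is $\min\{y^*By:Q^*y=z\}$. When $\|X\|\le2\sqrt D$, writing $y=Qz+y_\perp$ shows that it lies between

$$\frac{|Wz|^2}{8D}+\mu|z|^2\quad\text{and}\quad\frac{|Wz|^2}{4D}+\mu|z|^2 .$$

The upper bound gives $(I-\Gamma^s)^2\preceq s(I-\Gamma)\preceq sW^*W/(4D\mu)$. Hence

(A4.2) $$\|(I-\Gamma^s)W^{-1}\|\le\sqrt{sd}/(2T).$$

By the lower bound, the number of eigenvalues of $\Gamma$ above $1/2$ is at most the number of eigenvalues of $W^*W$ below $8D\mu$. By Lemma A2.1(c), this number exceeds $k$ with probability at most $C/T$.

Let $O$ contain the top $k$ eigenvectors of $\Gamma$, and put $\Xi=(O^*\Omega)^{-1}O^*$. By (F1) and (F2), $\|\Xi\|$, $\|\Omega\|$ and $\|W^{-1}\|$ are at most $d$, except with probability $C/d$. Since $O^*(I-\Omega\Xi)=0$, outside these exceptional events

(A4.3) $$\|\Gamma^s-\Gamma^s\Omega\Xi\|\le2^{-s}(1+d^2)\le d^{-7}.$$

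Now write $(X^*Y)^{-1}=(Y^*Y)^{-1/2}[(I-\Gamma^s)+\Gamma^s]W^{-1}$. By (A4.2) and (A4.3),

$$\sqrt D\,\|P_{U_0^\perp}(X^*Y)^{-1}\|\le\sqrt{sd}/T+1\le\sqrt{d/T}.$$

Thus (4.2) fails with probability $O(1/T)$.

**Step 4. Counting bits.** By (A4.1) there are at most $T^3$ runs of the algorithm. The number of bits per copy is at most

$$24T^3KD+O(kD\log^3d)\le d^2/T^2 .$$

Let $\Pi$ consist of the transcript and all randomness of the protocol. Given $\Pi$, the inputs of the two parties are independent. The copies are independent, so their informations $I(X,Y;\Pi)$ sum to at most the length of the transcript.

Hence at least three quarters of the copies have $I(X,Y;\Pi)\le d^2/T$. One of these also satisfies the conclusion of Step 3. This contradicts Theorem 4.1. ∎

**Proof of Theorem 5.2.** Let $L=\min\{N,\lfloor\sqrt\kappa/5\rfloor\}$. We may assume $L\ge2$. On a straight path of $L$ vertices, let $A_0$ be the matrix of

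$$\sum_i(x_i-x_{i+1})^2+|x|^2/(4L^2).$$

Take $A=A_0/5$ on the path and the identity elsewhere, and take $b=\pm e_1$.

The vector $x=A_0^{-1}e_1$ is positive and decreasing. Its entries sum to $4L^2$, and consecutive entries differ by at most $1$. So $x_L\ge\frac34x_1$.

By symmetry $(A_0^{-1})_{LL}=x_1=\|x\|_{A_0}^2$. A relative energy error of $1/2$ therefore changes the last entry by at most $x_1/2$. The output at vertex $L$ thus reveals the sign of $b$ with probability at least $2/3$. Its law cannot depend on that sign in fewer than $\lfloor(L-1)/m\rfloor$ rounds. ∎

## Appendix 5. Proof of the upper bounds.

Both proofs use the IMS localization identity. For a function $\psi$ on the vertices,

(A5.1) $$(\psi x)^TA(\psi x)=(\psi^2x)^TAx-\tfrac12\sum_{v,w}a_{vw}(\psi_v-\psi_w)^2x_vx_w .$$

If $\psi$ changes by at most $h$ along each edge, the last term is at most $\delta h^2|x|^2$ in absolute value.

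**Proof of Theorem 6.1.** Enlarge block $j$ by $t$ layers to a box $\Omega_j$, with restriction operator $R_j$. In the setup, processor $j$ collects the rows of $A$ in $\Omega_j$. This takes $O(t)$ numbers per cut edge. Put

$$\Theta=\sum_jR_j^T(R_jAR_j^T)^{-1}R_j .$$

Choose a partition of unity $\psi_j\ge0$, supported in $\Omega_j$ and with slopes at most $C/t$. Put $\psi_0=(2-\sum_{j\ge1}\psi_j^2)^{1/2}$. Sum (A5.1) over $j\ge0$ and drop the nonnegative term $j=0$. This gives

$$\sum_{j\ge1}\|\psi_jx\|_A^2\le C(1+\kappa/t^2)\|x\|_A^2 .$$

The boxes can be colored with $4^\delta$ colors so that boxes of one color are not coupled. By the standard additive Schwarz bounds [2, Chapter 2], the spectrum of $\Theta A$ lies in $[c/(1+\kappa/t^2),\,4^\delta]$.

Let $\Sigma$ consist of the boundary vertices of all blocks and the outer neighbors of all $\Omega_j$. Each block contains $O(m^{\delta-1})$ vertices of $\Sigma$. Start with one block Jacobi step $x_0$. It does not increase the energy error, because the blocks can be two-colored. Its residual is supported on $\Sigma$.

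The $j$-th term of $A\Theta\rho$ equals $\rho$ on $\Omega_j$, and it is otherwise supported on the outer neighbors of $\Omega_j$. So $A\Theta$ preserves support in $\Sigma$, and one application costs $O(1)$ numbers per cut edge.

Chebyshev iteration for $A\Theta z=b-Ax_0$ needs no inner products. After $O(1+\sqrt\kappa/t)$ steps, $x_0+\Theta z$ has relative energy error at most $1/4$. Only its values on block boundaries are assembled. Each processor then solves exactly for its inner vertices, which cannot increase that error.

The operator $A\Theta$ is self-adjoint in the $A^{-1}$ inner product, so the Chebyshev recurrence amplifies perturbations by at most a power of $\kappa$. It therefore suffices to round the entries of $A$ and all messages to $O(\log(n\kappa))$ bits. ∎

**Proof of Theorem 6.2.** Let $S_j$ be the full Schur complement of $\tilde A_j$. Let $x$ be the minimum-energy extension of a port vector $u$. Apply (A5.1) with $\psi$ falling linearly from $1$ on the ports to $0$ at distance $t$.

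Since $\tilde A_jx$ is supported on the ports, $(\psi^2x)^T\tilde A_jx=u^TS_ju$. Also $|x|^2\le\kappa\,u^TS_ju$. Thus

$$2\theta^2S_j^{(t)}\preceq S_j\preceq S_j^{(t)} .$$

After the transfer, both Schur complements $S_j'$ lie between $\theta^2(S_1^{(t)}+S_2^{(t)})$ and $S_1^{(t)}+S_2^{(t)}$. So the spectrum of $ZS_j'$ lies in $[\theta,1/\theta]$.

The errors in the port potentials and currents satisfy $\omega_j=S_j'u_j$. A VTM step multiplies the error wave $u_j+Z\omega_j$ by $(I-ZS_j')(I+ZS_j')^{-1}$ and hands it to the other side. This matrix has norm at most $(1-\theta)/(1+\theta)$ in the $Z^{-1}$ inner product. ∎
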